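# A SHARP MULTIPLIER RULE FOR STOCHASTIC NON-LINEAR PROGRAMMING WITH SEVERAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hanson [1] extended the Kuhn–Tucker conditions to an activity chosen as a function of random data, with some constraints imposed in the mean and others for every outcome. He assumed smooth functions and a smooth density, and used convexity for sufficiency and duality. The convex theory was carried much further by Rockafellar and Wets [2]. For distributions without atoms, Lyapunov's theorem gives a minimum principle with neither smoothness nor convexity [3], [4], and this approach now covers certain risk constraints [5]. For small atoms the Shapley–Folkman lemma gives approximate versions [6], [7].

These non-convex results rest on additivity: changes of the activity on disjoint sets contribute separately to the integrals. Additivity fails when the cost couples activities chosen on different observations. This happens in a team [8], in a stationary programme which links successive periods, and in a problem which compares pairs of outcomes. The hidden convexity may then be lost (see [9] for teams).

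In this paper a multiplier rule is proved without additivity. There may be any finite number of observations, with any joint distribution, provided that the activities do not affect them. The functions are bounded and measurable. The almost sure constraints satisfy a repair condition which is automatic in Hanson's problem.

With $r$ constraints in the mean and small $\delta$, Theorem 1 gives one multiplier and one function $w$ such that no change of a solution on a set $S$ of measure at most $\delta$ lowers the Lagrangian by more than $\int_S w$. For a fixed number of observations and a fixed repair constant, the total integral of $w$ is $O(\eta)$, where
$$\eta^3=\delta\log\bigl(1+(r+1)\delta/\eta\bigr).$$
Theorem 2 shows that this order is best possible, jointly in $\delta$ and $r$, whenever $r\ge1$ and $\eta\le1$. These are the main results. Letting $\delta\to0$ gives an exact minimum principle away from the atoms, and from it Hanson's equations, with a correction to his constraint condition. We then determine exactly which systems of observations make the limiting conditions sufficient without convexity, and bound the duality gap.

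Pointwise principles without additivity are familiar in optimal control. The closest precedents are Ekeland's argument [10], whose distance between controls is used here, the principles for delayed controls [11], and the approximate maximum principle for discrete approximations [12]. The advance in Theorem 1 is that it controls all coordinated changes on small sets at once, with the best possible error. Its proof adapts the halving method of discrepancy theory [13], [14] so that the interaction between changes stays bounded.

## 2. Statement of the problem

Let $Y$ and $Z$ be standard Borel spaces, and let the data $y\in Y$ have distribution $P$. All given sets and functions are Borel, and $E_n$ is Euclidean $n$-space. The *observations* are maps $\tau_1,\dots,\tau_N:Y\to Z$. Put
$$\nu(S)=\sum_{i=1}^N P\{\tau_i y\in S\},$$
so that $\nu(Z)=N$. A *rule* is a function $x:Z\to E_n$. It produces the activities
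$$x[y]=(x(\tau_1y),\dots,x(\tau_Ny)).$$

Let $\phi$, $g$ and $h$ be functions on $E_{nN}\times Y$ with values in $E_1$, $E_r$ and $E_s$. Superscripts denote components, and $\mathscr E\phi(x)$ means $\int\phi(x[y],y)\,dP$. The problem is:

$$\text{minimise}\quad \mathscr E\phi(x)\tag{1}$$
$$\text{subject to}\quad \mathscr Eg(x)\ge0\tag{2}$$
$$\text{and}\quad h(x[y],y)\ge0\quad\text{almost surely.}\tag{3}$$

Hanson's problem is the case $N=1$, $\tau_1y=y$. For a team, the $\tau_i$ take values in disjoint parts of $Z$, so that each member has a separate rule. For a stationary programme, $y$ is the history of a process, $T$ is the measure-preserving map which deletes its latest term, and $\tau_i=T^{i-1}$.

A rule is *admissible* if it satisfies (3), and *feasible* if it also satisfies (2). Let $V(x)$ be the probability that the inequality in (3) fails. Except in the Corollary to Theorem 3, we assume $|\phi|\le1$ and $|g^j|\le1$.

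We also impose the *constraint condition* that, for some constant $\kappa\ge0$, every rule $x$ has an admissible repair $x'$ with
$$\nu\{x'\ne x\}\le\kappa V(x).\tag{4}$$
Write $M=2+2\kappa$.

Call the constraints *individual* if $h$ consists of the vectors $h_0(x(\tau_iy),\tau_iy)$, $i=1,\dots,N$, for some function $h_0$. This includes Hanson's case. Then (4) holds with $\kappa=N$ as soon as one admissible rule exists, since that rule can be substituted wherever $h_0\ge0$ fails. Condition (4) also holds, with $\kappa=1$, for a team in which one member observes $y$ and has a Borel way of restoring (3) whatever the others do.

Fix a feasible rule $x_0$, and put $S(x)=\{z:x(z)\ne x_0(z)\}$. We call $x_0$ a *solution within radius* $\rho\in(0,\infty]$ if no feasible $x$ with $\nu(S(x))\le\rho$ has a smaller objective. It is a *local solution* if this holds for some $\rho$. The *restriction* of $x$ to a set $C$ is the rule equal to $x$ on $C$ and to $x_0$ elsewhere.

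A *multiplier* is a pair $\lambda_0\ge0$, $\lambda\le0$ with $\lambda_0+\sum_j|\lambda^j|=1$. It defines
$$L=\lambda_0\phi+\lambda g,\qquad J(x)=\mathscr EL(x)+2\kappa V(x).$$
On admissible rules, $J$ is the expected Lagrangian.

Finally put $q=r+1$. For $\delta>0$ let $\eta$ be the unique positive root of
$$\eta^3=\delta\log(1+q\delta/\eta).\tag{5}$$
Always $\eta\le q^{1/4}\delta^{1/2}$, and this is the order of $\eta$ when $q\le\delta^{-2/3}$. For $\delta\le1$ and $q\ge2$ we also have $\eta\le(\delta\log(1+q))^{1/3}$.

## 3. Necessary and sufficient conditions

**THEOREM 1.** There is an absolute constant $K$ with the following property. Under the assumptions of Section 2, let $x_0$ be a solution within radius $\rho$, and let $KM\eta\le\rho$. Then there exist a multiplier and a function $w:Z\to[0,M]$ such that
$$J(x)\ge J(x_0)-\int_{S(x)}w\,d\nu\quad\text{for every rule }x\text{ with }\nu(S(x))\le\delta,\tag{6}$$
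and
$$\int w\,d\nu\le KMN\eta,\qquad |\lambda\,\mathscr Eg(x_0)|\le KM\eta^2.\tag{7}$$

Further, every local solution has a multiplier which is *exact* in the following sense: $\lambda\,\mathscr Eg(x_0)=0$, and for every $\varepsilon>0$, (6) holds for some $\delta>0$ and some $w\ge0$ with $\int w\,d\nu<\varepsilon$.

For the proof, let $f$ be the $q$-dimensional function obtained from $(\phi,-g)$ by adding $2\kappa$ to every component wherever $h\ge0$ fails. Each component takes values in an interval of length $M$. Put
$$\Delta(x)=\mathscr Ef(x)-\mathscr Ef(x_0),$$
and let $Y(x)$ be the event that some observation lies in $S(x)$. Then
$$\|\Delta(x)\|_\infty\le MP(Y(x))\le M\nu(S(x)).\tag{8}$$
The following lemma takes the place of Lyapunov's theorem.

**LEMMA.** Let $x_1,\dots,x_k$ be rules with $0<\nu(S(x_i))\le\delta$. Let $t_i\ge0$ satisfy
$$\sum_i t_i1_{S(x_i)}\le1\quad\text{almost everywhere.}\tag{9}$$
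Then there is a rule $u$ with $\nu(S(u))\le4\eta$ and
$$\Bigl\|\Delta(u)-\frac\eta N\sum_it_i\Delta(x_i)\Bigr\|_\infty\le KM\eta^2,$$
where $K\ge2$ is an absolute constant.

**PROOF.** Put $D(t)=\sqrt{t\log(1+q/t)}$, with $D(0)=0$. This function is increasing, and $D(at)\le\sqrt a\,D(t)$ for $a\ge1$. By (5),
$$\delta D(\eta/\delta)=\eta^2.$$

Spencer's theorem [13] states that any $k'$ vectors in $[-1,1]^q$ can be given signs so that their signed sum has maximum norm at most $K_0D(k')$, with $K_0$ absolute. (The usual form of the bound is $O(\sqrt{k'\log(2q/k')})$ for $k'\le q$ and $O(\sqrt q)$ for $k'>q$; see also [14].)

We need a weighted form. Suppose $\|v_i\|_\infty\le m_i\le1$ and $\sum m_i\le t$. At most $2^{j+1}t$ of the $m_i$ lie in $(2^{-j-1},2^{-j}]$. Treating these classes separately gives signs with
$$\Bigl\|\sum\pm v_i\Bigr\|_\infty\le K_0\sum_{j\ge0}2^{-j}D(2^{j+1}t)\le5K_0D(t).\tag{10}$$

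We shall construct lists of rules, with repetitions allowed, at levels $b=b_0,b_0-1,\dots,0$. For the list at level $b$ put
$$G_b=2^{-b}\sum\nu(S(x)),\qquad W_b=2^{-b}\sum\Delta(x),\qquad Q_b=4^{-b}\sum P(Y(x)\cap Y(x')).$$
The first two sums run over the entries of the list, and the last over unordered pairs of different entries.

The list at level $b_0$ contains $\lfloor2^{b_0}\eta t_i/N\rfloor$ copies of $x_i$. By (9), $\sum t_i\nu(S(x_i))\le N$, and $\sum t_i1_{Y(x_i)}\le N$ almost surely. Hence, for large $b_0$,
$$G_{b_0}\le\eta,\qquad Q_{b_0}\le\eta^2/2,\qquad\Bigl\|W_{b_0}-\frac\eta N\sum t_i\Delta(x_i)\Bigr\|_\infty\le M\eta^2.$$

Given the list at level $b\ge1$, divide it into $b^2$ groups, possibly empty, so that pairs within a group contribute at most $Q_b/b^2$ to $Q_b$. Such a division exists because a uniformly random one contributes this amount on average. In each group choose signs by applying (10) to the vectors $\Delta(x)/(M\delta)$, with weights $\nu(S(x))/\delta$. Toss a fair coin independently for each group, and accordingly keep either its positive or its negative entries. The entries kept form the list at level $b-1$.

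Write $\mathbf E$ for expectation over the coins. Each entry survives this step with probability $1/2$. A pair survives with probability $1/4$ if its members are in different groups, and with probability at most $1/2$ otherwise. Therefore
$$\mathbf EG_{b-1}=\mathbf EG_b\le\eta,\qquad \mathbf EQ_{b-1}\le(1+b^{-2})\,\mathbf EQ_b.$$
Since $\prod_{b\ge1}(1+b^{-2})<4$, we have $\mathbf EQ_0\le2\eta^2$.

The difference $W_{b-1}-W_b$ is $2^{-b}$ times the total of the signed sums of the groups, each taken with the sign of its coin. Thus
$$\|W_{b-1}-W_b\|_\infty\le5K_0M\,b^22^{-b}\,\delta D(2^bG_b/\delta)\le5K_0M\,b^22^{-b/2}(1+G_b/\eta)\,\eta^2.$$
Summing over $b$ gives $\mathbf E\|W_0-W_{b_0}\|_\infty\le K_1M\eta^2$, with $K_1$ absolute. By Markov's inequality some outcome satisfies all three of
$$G_0\le4\eta,\qquad Q_0\le8\eta^2,\qquad\|W_0-W_{b_0}\|_\infty\le4K_1M\eta^2.$$

For this outcome let $u(z)=x(z)$, where $x$ is the first entry of the final list with $z\in S(x)$. If there is no such entry, let $u(z)=x_0(z)$. Then $\nu(S(u))\le G_0$.

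Suppose that $y$ belongs to $Y(x)$ for exactly $j$ entries. If $j\le1$, the increment of $f$ at $y$ under $u$ equals the sum of the increments under the entries. If $j\ge2$, the two differ by at most $(j+1)M\le3M\binom j2$ in each component. Integration gives
$$\|\Delta(u)-W_0\|_\infty\le3MQ_0\le24M\eta^2.$$
The lemma follows with $K=25+4K_1$. ∎

**PROOF OF THEOREM 1.** Put $\sigma=(0,\mathscr Eg(x_0))\ge0$. We first show that
$$\max_j\,(\Delta^j(u)-\sigma^j)\ge0\quad\text{whenever }\nu(S(u))\le4\eta.\tag{11}$$
Since $V(u)\le\nu(S(u))$, the repair $u'$ satisfies $\nu(S(u'))\le4(1+\kappa)\eta\le\rho$. Repair changes each expectation by at most $2\kappa V(u)$, so
$$(\mathscr E\phi(u'),-\mathscr Eg(u'))\le\mathscr Ef(u).$$
If (11) failed, $u'$ would therefore be feasible and better than $x_0$.

Now take finitely many rules with $\nu(S(x))\le\delta$. Their sets $S(x)$ generate a finite partition of $Z$. Enlarge the family by all restrictions to unions of cells. Discard the rules with $\nu(S(x))=0$, for which (6) is trivial, and call the others $x_i$.

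The vectors $t\ge0$ satisfying (9) form a compact polytope. For each of them the Lemma and (11) give
$$\max_j\Bigl(\frac\eta N\sum_it_i\Delta^j(x_i)-\sigma^j\Bigr)\ge-KM\eta^2.$$
By the minimax theorem there is a probability vector $p$ such that
$$p\sigma-\frac\eta N\sum_it_i\,p\Delta(x_i)\le KM\eta^2\quad\text{for all such }t.\tag{12}$$
Write $p=(\lambda_0,-\lambda)$, so that $p\Delta(x)=J(x)-J(x_0)$. Taking $t=0$ gives the second inequality in (7).

Since $p\sigma\ge0$, (12) also shows that the maximum of $-\sum t_i\,p\Delta(x_i)$ over the polytope is at most $KMN\eta$. Linear programming duality gives numbers $c_C\ge0$, one for each cell $C$ of positive measure, with
$$\sum_Cc_C\le KMN\eta,\qquad\sum_{C\subset S(x_i)}c_C\ge-p\Delta(x_i).$$
Put $w_0=c_C/\nu(C)$ on these cells and $w_0=0$ elsewhere, and let $w=\min(w_0,M)$.

The restriction $\tilde x_i$ of $x_i$ to $\{w_0\le M\}$ either belongs to the family or equals $x_0$ almost everywhere. Hence
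$$-p\Delta(x_i)\le-p\Delta(\tilde x_i)+M\nu\bigl(S(x_i)\cap\{w_0>M\}\bigr)\le\int_{S(x_i)}w\,d\nu.$$

Thus (7) can be satisfied together with any finite number of the inequalities (6). The pairs $(p,w)$ with $0\le w\le M$ form a compact set when $L^\infty(\nu)$ has its weak* topology, and each of these inequalities defines a closed subset. So one pair satisfies them all.

Finally let $\delta_k\to0$, and take corresponding pairs $(p_k,w_k)$, passing to a subsequence so that $p_k\to p$. By (7), $p\sigma=0$. By (8), the inequality (6) holds for $p$ with $\delta_k$ and $w_k+M\|p-p_k\|_1$. The integrals of these functions tend to zero, so $p$ gives an exact multiplier. ∎

The first estimate in (7) cannot be improved in its dependence on $\delta$ and $r$, even when there are no atoms.

**THEOREM 2.** There is an absolute constant $c>0$ with the following property. For every $r\ge1$ and every $\delta>0$ with $\eta\le1$, there is a problem with $N=3$, $\kappa=0$ and $\nu$ atomless, having a global solution at which every multiplier and every $w\ge0$ satisfying (6) obey
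$$\int w\,d\nu\ge c\eta.$$

**PROOF.** The sign $\asymp$ will mean equality within absolute constant factors, and $\bar\xi$ will denote the mean of the components of $\xi$. We first construct a matrix $A$ with $q$ rows and an even number $m$ of columns, with entries in $[-2,2]$ and zero row sums, and a number $\omega$, such that
$$\max_j(A\xi)^j\ge\omega\sum_i|\xi^i-\bar\xi|\quad(\xi\in E_m),\qquad\omega\ge\eta/3,\qquad\omega m\asymp\eta^2/\delta.\tag{13}$$

With $\Lambda=\eta^3/\delta$, equation (5) reads $q\eta^2=\Lambda(e^\Lambda-1)$. Consequently $\eta^2/\delta\asymp\sqrt q$ if $q\eta^2\le400$, and $\eta^2/\delta\asymp\eta^{-1}\log(q\eta^2)$ otherwise.

For $q<400$ take $m=2$, $\omega=1$, and the rows $(1,-1)$ and $(-1,1)$, repeated as necessary.

For $q\ge400$ let $k$ be the largest even integer not exceeding $\min(2\eta^{-2},q/200)$, and put
$$d=\lfloor\log_2(q/(100k))\rfloor,\qquad m=kd,\qquad\omega=1/(2\sqrt k).$$
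If $q\eta^2\le400$, then $k\asymp q$ and $d=1$. Otherwise $k\asymp\eta^{-2}$ and $d\asymp\log(q\eta^2)$. This gives the last two assertions of (13).

There are $100k$ vectors $\Gamma_j\in\{-1,1\}^k$ such that the average of $|\Gamma_jv|$ is at least $\|v\|_2/2$ for every $v\in E_k$. This standard fact follows by choosing them at random. For a unit vector $v$, Khintchine's inequality makes the expectation at least $1/\sqrt2$. Symmetrisation and contraction [15] bound the expected greatest shortfall of the average, over all unit vectors, by $2\sqrt{k/(100k)}=1/5$.

Take all rows $(\pm\Gamma_j,\dots,\pm\Gamma_j)$ with $d$ blocks, and subtract from each row its mean entry. There are $100k2^d\le q$ rows, which we repeat as necessary. Maximising over the signs and averaging over $j$ shows that $\max_j(A\xi)^j$ is at least half the sum of the Euclidean norms of the $d$ blocks of $(\xi^i-\bar\xi)$. The Cauchy–Schwarz inequality completes (13).

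Let $I$ be the least multiple of $m$ with $I\ge3/\delta$. By (13), $m=O(\eta/\delta)$, so $I\asymp1/\delta$. We may therefore take $\gamma$ to be a small absolute multiple of $\eta$, and $\theta=16\gamma/\omega$, so that
$$\gamma\le1,\qquad\theta\le1/8,\qquad16\theta\gamma I\le m.\tag{14}$$
Put $\alpha_i=1$ for odd $i$ and $\alpha_i=1+\theta$ for even $i$.

Divide $Z=[0,1)$ into $I$ equal intervals, and assign them the types $1,\dots,m$ in equal numbers. Let $y$ consist of three observations. The first is uniform on $Z$. Given the first, the second is uniform on the interval containing it. The third is uniform on $Z$ and independent of both. Each interval then has $\nu$-measure $3/I\le\delta$.

Let $b_1,b_2,b_3$ be the indicators that the three activities are non-zero. Let $\chi$ be the indicator that the first and third observations lie in different intervals. When the first observation has type $i$, put
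$$F^j=b_1(\alpha_iA^{ji}-\gamma)+b_1b_3\chi+7|b_1-b_2|,\qquad j=0,\dots,r.$$
Take $(\phi,-g)=F/13$ and $h=1$. We show that $x_0=0$ is a global solution.

If a rule is non-zero on a fraction $\pi_C$ of the interval $C$, of type $i(C)$, then
$$\mathscr EF^j=\frac1I\sum_C\pi_C(\alpha_{i(C)}A^{j\,i(C)}-\gamma)+\frac1{I^2}\sum_{C\ne C'}\pi_C\pi_{C'}+\frac{14}I\sum_C\pi_C(1-\pi_C).$$
The first two terms together have partial derivatives bounded by $7/I$, and $\min(\pi,1-\pi)\le2\pi(1-\pi)$. So rounding every $\pi_C$ to a nearest integer raises no component.

After rounding, suppose that $t$ intervals have $\pi_C=1$, of which $t_i$ have type $i$. With $\xi^i=\alpha_it_i$,
$$I\,\mathscr EF^j=(A\xi)^j-\gamma t+t(t-1)/I.\tag{15}$$
This vanishes for $t=0$. It suffices to show that some component is positive when $t\ge1$. For $t>\gamma I+1$ this follows at once from (13).

For $1\le t\le\gamma I+1$, (14) gives $\bar\xi\le2t/m\le1/(4\theta)$. We claim that for each even $i$,
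$$|\xi^{i-1}-\bar\xi|+|\xi^i-\bar\xi|\ge\theta\bar\xi/4.$$
If $t_i<\bar\xi/4$ or $t_i>1/(2\theta)$, the second term is at least $\bar\xi/2$. Otherwise $\xi^i$ is at distance $\theta t_i\ge\theta\bar\xi/4$ from the integers, while $\xi^{i-1}$ is an integer. This proves the claim. Summing over even $i$ and using (13),
$$\max_j(A\xi)^j\ge\omega\theta t/8=2\gamma t.$$
So (15) again has a positive component, and $x_0$ is a global solution.

Now apply (6), with $p=(\lambda_0,-\lambda)$, to a rule which is non-zero on just one interval $C$, of type $i$. It gives
$$\int_Cw\,d\nu\ge\frac{\gamma-\alpha_i(pA)^i}{13I}.$$
Divide by $\alpha_i$ and sum over the intervals. Since $A$ has zero row sums and $1\le\alpha_i\le2$, we obtain $\int w\,d\nu\ge\gamma/26$. ∎

We next derive conditions at a single observation. Let $x_0[y;z,a]$ be obtained from $x_0[y]$ by putting the activity $a$ in every place $i$ for which $\tau_iy=z$. Define a measure $R$ on $Z\times Y$ by
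$$\int F\,dR=\int\sum_{z\in\{\tau_1y,\dots,\tau_Ny\}}F(z,y)\,dP.$$
Its first marginal is at most $\nu$, so it disintegrates as $R_z(dy)\,\nu(dz)$ with $R_z(Y)\le1$. Put
$$\bar L(a,z)=\int L(x_0[y;z,a],y)\,R_z(dy),$$
and define $\bar g$ in the same way. Let $H(z)$ be the set of $a$ for which $h(x_0[y;z,a],y)\ge0$ for $R_z$-almost every $y$. In Hanson's case $\bar L=L$ and $H(y)=\{a:h(a,y)\ge0\}$.

**THEOREM 3.** If (6) holds with $w\ge0$ integrable, then for almost every $z$ with $\nu\{z\}\le\delta$,
$$\bar L(x_0(z),z)\le\bar L(a,z)+w(z)\quad\text{for all }a\in H(z).\tag{16}$$
For an exact multiplier, $x_0(z)$ minimises $\bar L(\cdot,z)$ over $H(z)$ at almost every $z$ which is not an atom.

**PROOF.** Suppose (16) fails. The pairs $(z,a)$ which violate it form a Borel set. By the Jankov–von Neumann selection theorem [16] there are a rule $u$ and a Borel set $B$ of positive measure, containing no atom larger than $\delta$, such that $a=u(z)$ violates (16) throughout $B$.

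Take successively finer finite partitions of $B$ which separate points and have cells of measure at most $\delta$. Let $u_C$ be the restriction of $u$ to a cell $C$. For each $y$, its distinct observations in $B$ eventually lie in different cells, and at most $N$ cells affect its activities. By dominated convergence,
$$\sum_C\bigl(J(u_C)-J(x_0)\bigr)\longrightarrow\int_B\bigl(\bar L(u(z),z)-\bar L(x_0(z),z)\bigr)\,d\nu.$$
The penalty terms vanish in the limit because $u(z)\in H(z)$. The limit is less than $-\int_Bw\,d\nu$, which contradicts (6).

For an exact multiplier, apply (16) with functions $w_k$ whose integrals tend to zero. Their infimum vanishes almost everywhere, and $x_0(z)\in H(z)$ almost everywhere by (3). ∎

The constraint condition cannot simply be omitted. Let two team members have independent uniform observations and activities $a_1,a_2\in\{0,1\}$, subject to $a_1a_2=0$. Take $2\phi=a_2-2a_1$ and $2g=2a_2-a_1$. One member must choose zero almost surely, and it follows that $x_0=0$ is a solution. The minimum principle would require $-2\lambda_0-\lambda\ge0$ and $\lambda_0+2\lambda\ge0$. The sum of these inequalities is $-1\ge0$.

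For individual constraints, boundedness can be relaxed. We then consider only rules for which $\phi$ and $g$ are integrable. Call the data *locally dominated* if there are increasing sets $U_k$ which exhaust $E_n\times Z$ and contain all pairs $(x_0(z),z)$, and integrable functions $B_k(y)\ge1$, such that $|\phi|,|g^j|\le B_k(y)$ whenever all $(a_i,\tau_iy)$ lie in $U_k$. In Hanson's case this is no restriction, since $U_k$ may be defined by
$$\|(\phi,g)(a,y)\|_\infty\le k+\|(\phi,g)(x_0(y),y)\|_\infty.$$

**COROLLARY.** Let $\nu$ be atomless, the constraints individual, and the data locally dominated. A local solution $x_0$ has a multiplier such that $\lambda\,\mathscr Eg(x_0)=0$ and, almost everywhere, $x_0(z)$ minimises $\bar L(a,z)$ subject to $h_0(a,z)\ge0$.

We have $\lambda_0>0$ if some admissible $u$ satisfies, with a finite integral,
$$\mathscr Eg(x_0)+\int\bigl(\bar g(u(z),z)-\bar g(x_0(z),z)\bigr)\,d\nu>0\tag{17}$$
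in every component.

If $\bar L$ and $h_0$ are continuously differentiable in $a$, and the active components of $h_0$ have independent gradients at $x_0(z)$, there is a measurable $\mu(z)\le0$ with
$$\bar L_a+\mu\,(h_0)_a=0,\qquad\mu h_0=0\quad\text{at }(x_0(z),z)\text{, almost everywhere.}\tag{18}$$

**PROOF.** Add the individual constraint $(x(z),z)\in U_k$. Replace $P$ by $B_kP/\int B_k\,dP$. Replace $\phi,g$ by $\phi/B_k,g/B_k$, setting them equal to zero where the added constraint fails. The new problem satisfies the assumptions of Section 2. Its measure of observations is equivalent to $\nu$ and is at least a constant multiple of $\nu$, so $x_0$ is still a local solution. On $U_k$ the new $\bar L$ is the old one times a positive function of $z$.

Theorems 1 and 3 now give the first assertion for activities in $U_k$. For almost every $z$, $\bar L(a,z)$ is a linear function of the multiplier with finite coefficients for every $a$. A limit point of the multipliers as $k\to\infty$ therefore serves for all $a$.

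If $\lambda_0=0$, the product of $\lambda$ with the left side of (17) is negative, whereas the first assertion makes it non-negative. Finally, (18) is the finite-dimensional Kuhn–Tucker theorem. The non-zero components of $\mu(z)$ are determined uniquely by a linear system with measurable coefficients, so $\mu$ is measurable. ∎

In Hanson's case (17) reads $\mathscr Eg(u)>0$, and the first assertion is the classical principle of [3], [4]. On dividing by $\lambda_0$ and multiplying (18) by the density, we obtain the conditions of his Theorem 1.

Some hypothesis such as (17) is needed, and the pointwise rank condition of [1] does not replace it. Let $y$ be uniform on $[-1,1]$, and take
$$\phi=yx,\qquad g^1=x-x^2+y,\qquad g^2=-x-x^2+y^2-\tfrac13,\qquad h=1.$$
Adding the constraints shows that only $x=0$ is feasible. There $g^1$ and $g^2$ never vanish together, and their derivatives are $1$ and $-1$. Yet $\lambda_0=1$ would require $y+\lambda^1-\lambda^2=0$ for almost every $y$.

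We turn to sufficiency. Say that a partition of $Z$ *splits* $y$ if the observations of $y$ do not all lie in one cell. Let $\beta(\delta)$ be the infimum of the probability of splitting, over finite partitions with cells of measure at most $\delta$. If there is no such partition, put $\beta(\delta)=\infty$. Call the observations *divisible* if $\beta(\delta)=0$ for every $\delta>0$.

**THEOREM 4.** If the observations are divisible, a feasible rule having an exact multiplier with $\lambda_0>0$ is a global solution. If they are not divisible, this fails for some problem with the same observations which satisfies the assumptions of Section 2.

**PROOF.** Let $x$ be admissible, and let $x_C$ be its restrictions to the cells of a partition, each of measure at most $\delta$. If $y$ is not split, the increment of the integrand of $J$ under $x$ is the sum of its increments under the $x_C$. Otherwise the two differ by at most $(N+1)M$. Hence (6) implies
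$$\mathscr EL(x)\ge\mathscr EL(x_0)-\int w\,d\nu-(N+1)M\beta(\delta).\tag{19}$$
For divisible observations and an exact multiplier this gives $\mathscr EL(x)\ge\mathscr EL(x_0)$. If $x$ is feasible, then
$$\lambda_0\mathscr E\phi(x)\ge\mathscr EL(x)\ge\mathscr EL(x_0)=\lambda_0\mathscr E\phi(x_0).$$

The converse uses an exhaustion argument modelled on that for local spectral gap in ergodic theory [17]. Let $\partial A$ be the event that some, but not all, of the observations lie in $A$. We claim that, for observations which are not divisible, there are $\varepsilon>0$ and a set $B$ of positive measure such that
$$P(\partial A)\ge\varepsilon\,\nu(A\cap B)\quad\text{whenever }\nu(A)\le\varepsilon.\tag{20}$$

Suppose there are none, and fix $\varepsilon$. Choose a maximal family of disjoint sets $B_i$ of positive measure, each contained in a set $A_i$ with $\nu(A_i)\le\varepsilon$ and $P(\partial A_i)<\varepsilon\nu(B_i)$. The family is countable. It covers almost all of $Z$, since otherwise the failure of (20) for the remainder would enlarge it.

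Finitely many of the $A_i$ thus cover all but measure $\varepsilon$. The partition they generate has cells of measure at most $\varepsilon$, and splits $y$ with probability at most $N\varepsilon$. As $\varepsilon$ is arbitrary, the observations are divisible. This proves the claim.

Take $g=0$ and $h=1$. Let $b_i$ be the indicator that the $i$th activity is non-zero, and define
$$(1+N\varepsilon)\,\phi=\max_ib_i-\min_ib_i-\varepsilon\sum_ib_i1_B(\tau_iy).$$
For $A=\{x\ne0\}$ the right side has expectation $P(\partial A)-\varepsilon\nu(A\cap B)$. By (20), the rule $x_0=0$ has the exact multiplier $(1,0)$, with $w=0$. But a rule which vanishes nowhere has a negative objective. ∎

The observations are divisible if $\pi(\tau_1y)=\dots=\pi(\tau_Ny)$ almost surely for some real function $\pi$, and this common variable has no atoms. One has only to partition its range. This covers Hanson's problem.

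They are also divisible for a stationary programme with $T$ aperiodic. Rokhlin's lemma, which holds for non-invertible maps [18], gives for any $k$ and $\varepsilon$ disjoint sets $A,T^{-1}A,\dots,T^{1-k}A$ covering all but probability $\varepsilon$. Cut $A$ into small pieces $A'$, and use the cells $\bigcup_{j<k}T^{-j}A'$, together with small pieces of the remainder. The probability of splitting is at most $\varepsilon+N/k$.

They are not divisible if the joint law of two observations has a non-zero part absolutely continuous with respect to $\nu\times\nu$. Indeed the pairs lying in a common cell have product measure at most $N\delta$, so almost all the mass of that part is split when $\delta$ is small.

## 4. Duality

The dual of (1), (2), (3) is:
$$\text{maximise}\quad\inf_{x\ \text{admissible}}\mathscr E(\phi+\lambda g)(x)\quad\text{subject to }\lambda\le0.\tag{21}$$
Its supremum $d^*$ is a lower bound for the objective of every feasible rule. Theorem 1 shows how far above this bound a local solution can lie. No sharpness is claimed for this estimate; for $N=1$ and fixed $r$, the method of [6] gives a better order in $\delta$ for the duality gap.

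**THEOREM 5.** Under the hypotheses of Theorem 1, suppose that an admissible rule $u$ has $\mathscr Eg^j(u)\ge\alpha$ for all $j$, where $0<\alpha\le1$. Put
$$e=KM(N\eta+\eta^2)+(N+1)M\beta(\delta).$$
If $e\le\alpha/2$, then
$$d^*\le\mathscr E\phi(x_0)\le d^*+6e/\alpha.$$
If the observations are divisible, then $x_0$ is a global solution, the dual maximum is attained, and $d^*=\mathscr E\phi(x_0)$.

**PROOF.** By (7) and (19), every admissible $x$ satisfies
$$\lambda_0\mathscr E\phi(x)+\lambda\,\mathscr Eg(x)\ge\lambda_0\mathscr E\phi(x_0)-e.\tag{22}$$
Taking $x=u$ gives
$$-e\le2\lambda_0-\alpha(1-\lambda_0)\le3\lambda_0-\alpha,$$
so that $\lambda_0\ge\alpha/6$. Division of (22) by $\lambda_0$ proves the estimate.

For divisible observations an exact multiplier satisfies (22) with $e=0$. Again $\lambda_0>0$, and $\lambda/\lambda_0$ solves (21) with value $\mathscr E\phi(x_0)$. ∎
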